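# A Short Proof of the Null Distribution of HSIC for Cluster-correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt Independence Criterion (HSIC) can be used to test independence when observations come in correlated clusters. Liu, Plantinga, Xiang and Wu (2021) justified this use by showing that the scaled statistic converges under the null hypothesis to a weighted sum of chi-square variables. We give a short proof of their theorem from the one-dimensional central limit theorem. After the feature vectors are paired with an independent Gaussian sequence, the weighted chi-square sum appears as a conditional variance, and one exchange of expectations identifies it as the limit. The proof needs no convergence of empirical eigenvalues or eigenvectors, no finite-rank approximation of the statistic and no limit theorem in Hilbert space. It covers the original hypotheses, and shows that their empirical process and eigenfunction conditions can be replaced by a strictly weaker moment condition.

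## 1 Introduction

Many studies collect several observations from each sampling unit, such as repeated visits by one patient or measurements on members of one family. A test of independence between two multivariate variables must then be calibrated for the correlation within units. For the Hilbert-Schmidt Independence Criterion (HSIC) [2], this calibration rests on the main theorem of Liu et al. [1, Theorem 3.2]. The null limit is a weighted sum of chi-square variables, as it is for independent observations [3], but the weights depend on the joint distribution of a cluster. Our aim is to prove that theorem by elementary means.

Existing proofs of such limits take two main routes. The first approximates the statistic by finitely many spectral terms. Liu et al., building on Zhang et al. [4], study the convergence of the eigenvalues and eigenvectors of the kernel matrices. They apply the multivariate central limit theorem (CLT) to a fixed block of terms and then let the block grow. Kroll [5] uses a truncated population expansion for distance covariance with dependent data.

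The second route, which is the shortest we know and the closest to ours, writes the statistic as a squared norm and proves weak convergence of the vector inside the norm. Diz-Castro et al. [6, Theorem 2 and Remark 4] treat HSIC in this way, and note that the argument extends to any dependence structure for which a Hilbert space CLT is available. The infinite-dimensional part of the problem is then contained in that CLT. Fernández and Rivera [7, Theorem 1] carry out this part explicitly for general kernel tests, using finite-dimensional limits, a tightness condition on the remaining coordinates and a theorem on interchanging limits. Both works assume moment or trace conditions that are not among the stated hypotheses of [1].

In this work, we keep the standard squared-norm representation but bypass convergence of the vector. The Laplace transform of a squared norm is a Gaussian average of one-dimensional characteristic functions, so the scalar CLT and bounded convergence suffice. The same calculation proves convergence and identifies the limit. We also derive the required moment condition from the hypotheses of [1], so that their theorem is recovered in full.

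The Gaussian identity we use is classical. It underlies Schoenberg's work on radial positive definite functions [8], is known in physics as the Hubbard-Stratonovich transformation, and has variants in the study of rates of Gaussian approximation for squared norms (see [9]). Khoshnevisan [10] proves Schoenberg's theorem by a similar exchange of expectations with an independent Gaussian sequence, combined with the law of large numbers. Our contribution is to use this device in place of truncation and tightness in deriving the null distribution of HSIC.

Section 2 describes the data and the statistic. Section 3 states the theorem and explains the argument, and Section 4 discusses its scope. Complete proofs are in Appendices A and B.

## 2 Background

This section fixes the sampling model and the notation, both taken from [1].

### 2.1 General setting

Let $(X,Y)$ have distribution $P_{XY}$ on $\mathcal X\times\mathcal Y$, with marginals $P_X$ and $P_Y$. A prime on a random variable denotes an independent copy.

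**Assumption 2.1.** *Each of $(X_1,Y_1),\dots,(X_n,Y_n)$ has distribution $P_{XY}$. Here $n=md$ with $d$ fixed, and the $m$ clusters*

$$\big[(X_j,Y_j): di-d<j\le di\big],\qquad i=1,\dots,m,$$

*are independent and identically distributed (i.i.d.).*

This is Assumption 2.1 of [1], with the clusters i.i.d. as made explicit in their Assumption A.1. The null hypothesis is $H_0:P_{XY}=P_XP_Y$. Dependence within a cluster is otherwise unrestricted. In particular, $H_0$ allows $X_j$ and $Y_{j'}$ to be dependent for two different observations in the same cluster.

### 2.2 Hilbert-Schmidt Independence Criterion

Let $k_X$ and $k_Y$ be measurable, symmetric, positive semi-definite kernels, with $n\times n$ kernel matrices $\boldsymbol K_X$ and $\boldsymbol K_Y$. Put $\boldsymbol H=\boldsymbol I-\frac1n\boldsymbol 1\boldsymbol 1^T$, $\widetilde{\boldsymbol K}_X=\boldsymbol H\boldsymbol K_X\boldsymbol H$ and $\widetilde{\boldsymbol K}_Y=\boldsymbol H\boldsymbol K_Y\boldsymbol H$. The empirical HSIC is

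$$\mathrm{HSIC}(P_n)=\frac1{n^2}\operatorname{tr}(\widetilde{\boldsymbol K}_X\widetilde{\boldsymbol K}_Y).$$

The centered kernel is

$$\tilde k_X(x,x')=k_X(x,x')-\mathbb E[k_X(X,x')]-\mathbb E[k_X(x,X')]+\mathbb E[k_X(X,X')],$$

where the expectations are taken to exist and be finite. It satisfies $\mathbb E[\tilde k_X(X,x')]=0$ for each $x'$.

Let $\lambda_{X,1}\ge\lambda_{X,2}\ge\dots\ge0$ be the eigenvalues of the integral operator of $\tilde k_X$ on $L_2(P_X)$, with orthonormal eigenfunctions $\phi_{X,r}$. We say that $\tilde k_X$ has *discrete eigenvalues* if it has the Mercer expansion

$$\tilde k_X(x,x')=\sum_{r=1}^\infty\lambda_{X,r}\phi_{X,r}(x)\phi_{X,r}(x') \tag{1}$$

for all $x,x'$ in a set of $P_X$-probability one. Finite expansions are padded with zeros. The same definitions apply to $Y$.

The pointwise expansion (1) is the one used in [1, Appendix A.1]. It holds, for example, for continuous kernels on $\mathbb R^p$ with $\mathbb E[k_X(X,X)]<\infty$ [11]. It must include the diagonal $x=x'$, because the statistic does. Indeed, if $d=1$ and $X$ has a density, adding $1\{x=x'\}$ to $k_X$ changes no eigenvalue but adds $\operatorname{tr}(\widetilde{\boldsymbol K}_Y)/n$ to $n\,\mathrm{HSIC}(P_n)$.

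## 3 HSIC for cluster-correlated data

We first recall the regularity conditions of Liu et al. Let $\tilde k_{X,R}$ be the sum of the first $R$ terms of (1). Let $\gamma_{X,r}$ be the $r$-th largest eigenvalue of $\widetilde{\boldsymbol K}_X$, with unit eigenvector $(u_{X,r}(X_j))_{j\le n}$. When $\gamma_{X,r}>0$, put

$$g_{X,r}(x)=\frac{\sqrt n}{\gamma_{X,r}}\sum_{j=1}^n\tilde k_X(x,X_j)u_{X,r}(X_j).$$

**Assumption 3.1.** *The following conditions hold for $X$, and their analogues hold for $Y$.*

*(a) $\mathbb E[\tilde k_X^2(X,X')]<\infty$.*

*(b) For every $R\in\mathbb N$, the class $\{(\tilde k_X-\tilde k_{X,R})^2(\cdot,x'):x'\in\mathcal X\}$ is $P_X$-Donsker.*

*(c) As $m\to\infty$, each $g_{X,r}$ converges uniformly in probability to a function in $L_2(P_X)$.*

The first assertion below is Theorem 3.2 of [1]. The second weakens its hypotheses.

**Theorem 3.2.** *Let $\tilde k_X$ and $\tilde k_Y$ have discrete eigenvalues, and let Assumptions 2.1 and 3.1 hold. Under $H_0$,*

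$$n\,\mathrm{HSIC}(P_n)\xrightarrow{d}\sum_{t=1}^\infty\ell_tz_t^2\quad\text{as }m\to\infty. \tag{2}$$

*Here the $z_t$ are i.i.d. standard normal variables, and the $\ell_t$ are the eigenvalues, with multiplicity, of the problem*

$$\ell_t\psi_{t,rs}=\sum_{p,q=1}^\infty\mathbb E[W_{rs}W_{pq}]\,\psi_{t,pq},\qquad W_{rs}=\frac1{\sqrt d}\sum_{j=1}^d\sqrt{\lambda_{X,r}\lambda_{Y,s}}\,\phi_{X,r}(X_j)\phi_{Y,s}(Y_j), \tag{3}$$

*on square-summable double sequences.*

*Moreover, Assumption 3.1 implies*

$$\tau_X:=\mathbb E[\tilde k_X(X,X)]<\infty,\qquad\tau_Y:=\mathbb E[\tilde k_Y(Y,Y)]<\infty, \tag{4}$$

*and (2) remains true when Assumption 3.1 is replaced by (4).*

Appendix B contains the proof, whose idea is as follows. Up to a negligible centering error, $n\,\mathrm{HSIC}(P_n)$ equals $\|\boldsymbol S_m\|^2$, where $\boldsymbol S_m=m^{-1/2}\sum_i\boldsymbol w_i$ and the $\boldsymbol w_i$ are i.i.d. copies of $(W_{rs})$. Write these vectors in the eigenbasis of (3), and fix an independent standard Gaussian sequence $\boldsymbol z$. The real variables $\boldsymbol z\cdot\boldsymbol w_i$ are then i.i.d., and their variance is exactly $\sum_t\ell_tz_t^2$. The scalar CLT gives

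$$\mathbb E\,e^{-\theta^2\|\boldsymbol S_m\|^2/2}=\mathbb E\,e^{\mathrm i\theta\,\boldsymbol z\cdot\boldsymbol S_m}\longrightarrow\mathbb E\,e^{-\theta^2\sum_t\ell_tz_t^2/2},$$

which is the required convergence of Laplace transforms.

Condition (4) holds for all bounded kernels, including the Gaussian and Laplacian kernels, whatever the distribution of the data. It also holds for linear kernels when the data have finite second moments. It is strictly weaker than Assumption 3.1. To see this, take the linear kernel on $\mathbb R^2$ with $X\sim\mathcal N(\boldsymbol 0,\operatorname{diag}(2,1))$. For $R=1$, the class in (b) consists of the functions $x\mapsto cx_2^2$ with $c\ge0$. Its empirical process is unbounded, so the class is not Donsker.

## 4 Discussion

We have obtained the null distribution of HSIC for clustered data from an algebraic identity, a variance bound and the scalar CLT. Assumption 3.1 serves only to establish (4). That step uses part (a) and the case $R=1$ of part (b), and part (c) is never used. For bounded kernels the step can be omitted.

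One limitation is that the argument relies on positive semi-definiteness, which makes the statistic a squared norm. It does not apply as written to indefinite kernels. Another is that bounded convergence supplies no rate, so the proof does not explain the conservative finite-sample behavior reported in [1] for Gaussian kernels. Finally, our subject is the null limit alone. Consistency of the test and estimation of the weights are separate results of [1].

## References

[1] H. Liu, A. M. Plantinga, Y. Xiang and M. C. Wu. A kernel-based test of independence for cluster-correlated data. *Advances in Neural Information Processing Systems* 34, 2021.

[2] A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *Algorithmic Learning Theory*, 2005.

[3] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf and A. Smola. A kernel statistical test of independence. *Advances in Neural Information Processing Systems* 20, 2007.

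[4] K. Zhang, J. Peters, D. Janzing and B. Schölkopf. Kernel-based conditional independence test and application in causal discovery. arXiv:1202.3775, 2012.

[5] M. Kroll. Asymptotic behaviour of the empirical distance covariance for dependent data. arXiv:2007.08936, 2020.

[6] D. Diz-Castro, M. Febrero-Bande and W. González-Manteiga. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.

[7] T. Fernández and N. Rivera. A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.

[8] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics* 39, 1938.

[9] V. Bentkus, F. Götze, V. Paulauskas and A. Račkauskas. The accuracy of Gaussian approximation in Banach spaces. In *Limit Theorems of Probability Theory*. Springer, 2000.

[10] D. Khoshnevisan. Schoenberg's theorem via the law of large numbers. arXiv:math/0504603, 2005.

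[11] I. Steinwart and C. Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. *Constructive Approximation* 35, 2012.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

## A Preliminary results

We prove two lemmas. The first supplies the limit distribution, and the second connects Assumption 3.1 to (4). We write $l^2$ for the space of square-summable real sequences over a countable index set.

Besides routine measure theory, Slutsky's theorem and the continuous mapping theorem, we use four textbook facts. The first three can be found in [12].

- **Scalar CLT.** If $\eta_i$ are i.i.d. real variables with mean zero and variance $\sigma^2\in[0,\infty)$, then $\mathbb E\exp(\mathrm i\theta m^{-1/2}\sum_{i\le m}\eta_i)\to e^{-\theta^2\sigma^2/2}$ for every real $\theta$.
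- **Continuity theorem.** If $T_m$ and $T$ take values in $[0,\infty)$ and $\mathbb Ee^{-sT_m}\to\mathbb Ee^{-sT}$ for every $s>0$, then $T_m\xrightarrow{d}T$.
- **Kolmogorov's convergence criterion.** A series of independent, mean-zero real variables with summable variances converges almost surely.
- **Spectral theorem.** A symmetric positive semi-definite operator on $l^2$ with finite trace has an orthonormal eigenbasis, and its eigenvalues sum to its trace.

### A.1 Convergence of squared norms

The following statement is classical and is usually deduced from the Hilbert space CLT. We prove it directly.

**Lemma A.1.** *Let $\boldsymbol w_1,\boldsymbol w_2,\dots$ be i.i.d. in $l^2$, with mean zero and $\mathbb E\|\boldsymbol w_1\|^2<\infty$. Let $\ell_t$ be the eigenvalues of $\boldsymbol\Sigma=\mathbb E[\boldsymbol w_1\boldsymbol w_1^T]$, and put $\boldsymbol S_m=m^{-1/2}\sum_{i=1}^m\boldsymbol w_i$. Then*

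$$\|\boldsymbol S_m\|^2\xrightarrow{d}T:=\sum_t\ell_tz_t^2,$$

*where $\boldsymbol z=(z_t)$ is a sequence of i.i.d. standard normal variables.*

*Proof.* The operator $\boldsymbol\Sigma$ is symmetric and positive semi-definite, with trace $\mathbb E\|\boldsymbol w_1\|^2<\infty$. Passing to its eigenbasis preserves norms, so we may assume that the coordinates $w_{1,t}$ are uncorrelated, with mean zero and variances $\ell_t$. Also $\mathbb ET=\sum_t\ell_t<\infty$, so $T$ is finite almost surely.

Take $\boldsymbol z$ independent of the $\boldsymbol w_i$. For fixed $\boldsymbol v\in l^2$, the series $\boldsymbol z\cdot\boldsymbol v:=\sum_tz_tv_t$ converges almost surely by Kolmogorov's criterion. (Set it to zero where it diverges.) Its distribution is $\mathcal N(0,\|\boldsymbol v\|^2)$, so

$$e^{-\theta^2\|\boldsymbol v\|^2/2}=\mathbb E_{\boldsymbol z}\,e^{\mathrm i\theta\,\boldsymbol z\cdot\boldsymbol v}\qquad(\theta\in\mathbb R). \tag{5}$$

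By Fubini's theorem, for almost every $\boldsymbol z$ we have $T<\infty$ and every series $\boldsymbol z\cdot\boldsymbol w_i$ converges almost surely. Fix such a $\boldsymbol z$. The terms $z_tw_{i,t}$ of the $i$-th series are orthogonal in $L_2$, with variances summing to $T$, so the series also converges in $L_2$ to the same limit. Thus the variables $\boldsymbol z\cdot\boldsymbol w_i$ are i.i.d. with mean zero and variance $T$. Since $\boldsymbol z\cdot\boldsymbol S_m=m^{-1/2}\sum_{i\le m}\boldsymbol z\cdot\boldsymbol w_i$ almost surely, the scalar CLT gives

$$\mathbb E_{\boldsymbol w}\,e^{\mathrm i\theta\,\boldsymbol z\cdot\boldsymbol S_m}\longrightarrow e^{-\theta^2T/2}.$$

The left side has modulus at most one. By (5), Fubini's theorem and bounded convergence,

$$\mathbb E_{\boldsymbol w}\,e^{-\theta^2\|\boldsymbol S_m\|^2/2}=\mathbb E_{\boldsymbol z}\mathbb E_{\boldsymbol w}\,e^{\mathrm i\theta\,\boldsymbol z\cdot\boldsymbol S_m}\longrightarrow\mathbb E_{\boldsymbol z}\,e^{-\theta^2T/2}.$$

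This holds for every $\theta$, so the continuity theorem completes the proof. $\square$

### A.2 Integrability on the diagonal

The next lemma also follows from the known tail bound for the centered envelope of a Donsker class [13, Section 2.3]. Our direct proof uses only the uniform weak law of large numbers: if $\mathcal F$ is $P$-Donsker and $\xi_1,\xi_2,\dots$ are i.i.d. from $P$, then

$$\sup_{g\in\mathcal F}\Big|\frac1N\sum_{j=1}^Ng(\xi_j)-\mathbb E[g(\xi_1)]\Big|\to0\quad\text{in outer probability}. \tag{6}$$

This is immediate from the definition of a Donsker class, under which the supremum is of order $N^{-1/2}$ in outer probability.

**Lemma A.2.** *Let $h:\mathcal X\times\mathcal X\to\mathbb R$ be measurable, with $\mathbb E[h^2(X,X')]<\infty$. If $\{h^2(\cdot,x'):x'\in\mathcal X\}$ is $P_X$-Donsker, then $\mathbb E|h(X,X)|<\infty$.*

*Proof.* Put $q(x')=\mathbb E[h^2(X,x')]$ and $f(x,x')=h^2(x,x')-q(x')$. By (6), there are measurable sets $A_N\subseteq\mathcal X^N$ with $\epsilon_N:=P_X^N(A_N)\to0$ such that

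$$\sup_{x'}\Big|\sum_{j=1}^Nf(x_j,x')\Big|\le N\quad\text{whenever }(x_1,\dots,x_N)\notin A_N.$$

This inequality is symmetric in $x_1,\dots,x_N$. We may therefore make $A_N$ symmetric by intersecting it with its images under coordinate permutations.

Let $B=\{x:f(x,x)>2N\}$ and $p_N=P_X(B)$. Let $\xi_j$ be i.i.d. from $P_X$, and let $J$ be the indicator of $(\xi_1,\dots,\xi_N)\in A_N$. If $(\xi_1,\dots,\xi_{N-1})\notin A_{N-1}$ and $\xi_N\in B$, then $\sum_{j\le N}f(\xi_j,\xi_N)>2N-(N-1)>N$, so $J=1$. Using this implication, then symmetry, then the Cauchy-Schwarz inequality, we get

$$p_N(1-\epsilon_{N-1}-\epsilon_N)\le\operatorname{Cov}\big(J,1_B(\xi_N)\big)=\operatorname{Cov}\Big(J,\frac1N\sum_{j=1}^N1_B(\xi_j)\Big)\le\frac12\sqrt{\frac{p_N}N}.$$

For large $N$ the left side is at least $p_N/2$, which forces $p_N\le1/N$.

Hence $U=\max\{f(X,X),0\}$ satisfies $\Pr(U>2N)\le1/N$ for large $N$, and so $\mathbb E\sqrt U<\infty$. The lemma follows because $|h(X,X)|\le\sqrt U+\sqrt{q(X)}$ and $\mathbb E[q(X)]=\mathbb E[h^2(X,X')]<\infty$. $\square$

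## B Proof of Theorem 3.2

Under Assumption 3.1, Lemma A.2 applies to $h=\tilde k_X-\tilde k_{X,1}$, which is a difference of square-integrable kernels. It gives $\tau_X\le\lambda_{X,1}+\mathbb E|h(X,X)|<\infty$, and likewise $\tau_Y<\infty$. It remains to prove (2) under (4), which we do in three parts.

**(i) The statistic is a squared norm.** Define

$$\boldsymbol a_j=\big(\sqrt{\lambda_{X,r}}\,\phi_{X,r}(X_j)\big)_{r\ge1},\qquad\boldsymbol b_j=\big(\sqrt{\lambda_{Y,s}}\,\phi_{Y,s}(Y_j)\big)_{s\ge1},$$

and let $\bar{\boldsymbol a}$ and $\bar{\boldsymbol b}$ be their averages over $j\le n$. By (1), almost surely $\langle\boldsymbol a_j,\boldsymbol a_{j'}\rangle=\tilde k_X(X_j,X_{j'})$ for all $j,j'$, so $\mathbb E\|\boldsymbol a_j\|^2=\tau_X$. By (1) and Cauchy-Schwarz, $\mathbb E[\tilde k_X^2(X,X')]\le\tau_X^2$. We may thus integrate the eigenfunction equation and use Fubini's theorem:

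$$\lambda_{X,r}\,\mathbb E[\phi_{X,r}(X)]=\mathbb E[\tilde k_X(X,X')\phi_{X,r}(X')]=0.$$

Hence $\boldsymbol a_j$ has mean zero. The same statements hold for $\boldsymbol b_j$.

Write $\boldsymbol a\otimes\boldsymbol b=(a_rb_s)_{r,s}$, so that $\langle\boldsymbol a\otimes\boldsymbol b,\boldsymbol a'\otimes\boldsymbol b'\rangle=\langle\boldsymbol a,\boldsymbol a'\rangle\langle\boldsymbol b,\boldsymbol b'\rangle$. Put

$$\boldsymbol w_i=\frac1{\sqrt d}\sum_{j=di-d+1}^{di}\boldsymbol a_j\otimes\boldsymbol b_j,\qquad\boldsymbol S_m=\frac1{\sqrt m}\sum_{i=1}^m\boldsymbol w_i.$$

The kernels $k_X$ and $\tilde k_X$ differ by terms that depend on at most one argument, and multiplication by $\boldsymbol H$ on both sides removes such terms. Therefore $\widetilde{\boldsymbol K}_X$ has entries $\langle\boldsymbol a_j-\bar{\boldsymbol a},\boldsymbol a_{j'}-\bar{\boldsymbol a}\rangle$, and similarly for $\widetilde{\boldsymbol K}_Y$. It follows that

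$$n\,\mathrm{HSIC}(P_n)=\Big\|\frac1{\sqrt n}\sum_{j=1}^n(\boldsymbol a_j-\bar{\boldsymbol a})\otimes(\boldsymbol b_j-\bar{\boldsymbol b})\Big\|^2=\big\|\boldsymbol S_m-\sqrt n\,\bar{\boldsymbol a}\otimes\bar{\boldsymbol b}\big\|^2. \tag{7}$$

**(ii) The leading term has the stated limit.** The $\boldsymbol w_i$ are i.i.d. by Assumption 2.1. Under $H_0$, the vectors $\boldsymbol a_j$ and $\boldsymbol b_j$ are independent for each $j$, so

$$\mathbb E\|\boldsymbol w_1\|^2\le\sum_{j=1}^d\mathbb E\big[\|\boldsymbol a_j\|^2\|\boldsymbol b_j\|^2\big]=d\,\tau_X\tau_Y<\infty,\qquad\mathbb E[\boldsymbol w_1]=\boldsymbol 0.$$

The coordinates of $\boldsymbol w_1$ are the $W_{rs}$, so (3) is the eigenvalue problem for $\mathbb E[\boldsymbol w_1\boldsymbol w_1^T]$. Lemma A.1 gives $\|\boldsymbol S_m\|^2\xrightarrow{d}\sum_t\ell_tz_t^2$.

**(iii) The centering term is negligible.** The vector $\bar{\boldsymbol a}$ is an average of $m$ independent cluster means. Each has mean zero and, by convexity, expected squared norm at most $\tau_X$. Thus $\mathbb E\|\bar{\boldsymbol a}\|^2\le\tau_X/m$, and likewise $\mathbb E\|\bar{\boldsymbol b}\|^2\le\tau_Y/m$. By (7) and the triangle and Cauchy-Schwarz inequalities,

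$$\mathbb E\,\Big|\sqrt{n\,\mathrm{HSIC}(P_n)}-\|\boldsymbol S_m\|\Big|\le\sqrt n\;\mathbb E\big[\|\bar{\boldsymbol a}\|\,\|\bar{\boldsymbol b}\|\big]\le\sqrt{\frac{d\,\tau_X\tau_Y}m}\longrightarrow0.$$

By Slutsky's theorem, $\sqrt{n\,\mathrm{HSIC}(P_n)}$ has the same limit in distribution as $\|\boldsymbol S_m\|$. Squaring gives (2). $\square$
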